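\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Circumcentering Reflection Method Can Diverge\\
after One Arbitrarily Small Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a closed convex set $A$ and a subspace $B$ that meets it, the
circumcentering reflection method (CRM) converges from every starting point
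in $B$. Dizon, Hogan, and Lindstrom observed that numerical error can move
the iterates off $B$ and slow them down. We show that convergence itself can
be lost. We construct a closed convex set in $\R^4$, a plane $B$ meeting its
interior, and a ball centered on $B$ with the following property. From the
points of the ball in a certain hyperplane containing $B$, CRM finds a
solution in one step. From every other point of the ball it diverges to
infinity, after a delay that is polylogarithmic in the reciprocal of the
distance to that hyperplane. The dimensions are the smallest possible. In a
finite dimensional space, CRM converges from a neighbourhood of $B$ for every
closed convex set whose interior meets $B$ if and only if $B$ has dimension or
codimension at most one. We also obtain two convex sets whose product space
formulation diverges after a suitably directed, arbitrarily small error.
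\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):}
90C25, 65K05, 65G50, 47H10

\section{Introduction}

The circumcentering reflection method (\emph{CRM}) of Behling, Bello Cruz, and
Santos \cite{BBS18} addresses the feasibility problem
\[
  \text{find } x\in A\cap B
\]
by moving from $x$ to the circumcenter of $x$ and its successive reflections
$R_Ax$ and $R_BR_Ax$. It was designed to accelerate the Douglas--Rachford
method (\emph{DR}), which moves to the midpoint of $x$ and $R_BR_Ax$. For
intersecting affine subspaces, CRM converges from any starting point
\cite{BBSlin}. For intersecting closed convex sets, DR still does \cite{LM},
but CRM does not: Arag\'on Artacho, Campoy, and Tam exhibited divergence for
two balls \cite[Figure~10]{ACT}.

A standard remedy is to arrange that $B$ is a subspace, for instance through
Pierra's product space \cite{Pierra}, and to start in $B$. The iterates then
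remain in $B$ and converge to a solution \cite{BBS21}. Rates in this setting
are given in \cite{ABBIS}, and Bello-Cruz has recently found the sharp rate
for two subspaces \cite{BC26}. Another remedy is to precede each circumcenter
by additional projections \cite{BBIS}.

Dizon, Hogan, and Lindstrom \cite{DHL} took CRM to the nonconvex setting. For
starting points in $B$, they proved local convergence for a line and a plane
curve, and quadratic rates for a sphere and an affine subspace. They also
found that membership of $B$ is fragile. In their Example~2, numerical error
takes the iterates off $B$, and the observed rate drops from quadratic to
linear. They restored the rate by projecting onto $B$ at each step, and warned
that product space implementations may be similarly affected.

\subsubsection*{Goal}

In that experiment the perturbed sequence still converges. One may therefore
hope that the hypothesis $x_0\in B$ is needed only for fast rates, and that
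``$x_0$ sufficiently close to $B$'' is enough for convergence. We decide this
question under the favourable assumptions that $A$ is closed and convex and
that Slater's condition
\begin{equation}\label{slater}
  B\cap\inte A\neq\emptyset
\end{equation}
holds. The hope is justified when $B$ is a line or a hyperplane, the two cases
on which \cite{DHL} concentrates. It fails for every subspace whose dimension
and codimension are both at least two. In our example in $\R^4$, almost every
sufficiently small perturbation of a starting point turns termination in one
step into divergence to infinity, although every circumcenter is well defined.

To our knowledge, no failure of convergence from points arbitrarily close to a
given point of the subspace was known. Neither set is affine in the example of
\cite{ACT}. The discontinuity of the circumcenter map found in
\cite[Example~4.19]{BOW} concerns two lines, for which CRM always converges.

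\subsection{Outline}

Section~\ref{s:prelim} recalls the method. Section~\ref{s:lines} treats lines
and hyperplanes (Theorem~\ref{thm:stable}). In Section~\ref{s:plane} we find an
attracting cycle of a planar circumcenter iteration. In Section~\ref{s:four} we
use it to build the divergent example (Theorem~\ref{thm:main}).
Section~\ref{s:higher} gives the characterization in all dimensions
(Theorem~\ref{thm:dichotomy}) and the product space example
(Corollary~\ref{cor:product}). Section~\ref{s:conclusion} concludes.

\section{Preliminaries}\label{s:prelim}

Throughout, $\HH$ is a finite dimensional Hilbert space, $A\subset\HH$ is closed
and convex, and $B$ is a linear subspace. Affine subspaces are covered by
translation. We write $P_A$ for the projection onto $A$ and $R_A=2P_A-\Id$.

\subsection{Circumcentering}

We use the everywhere defined operator of \cite[Section~3]{DHL}. If $x$,
$R_Ax$, and $R_BR_Ax$ are not colinear, then $C_Tx$ is the point of their
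affine hull equidistant from all three. Otherwise, $C_Tx=\frac12(x+R_BR_Ax)$.
A \emph{CRM sequence} is given by $x_{n+1}=C_Tx_n$. The convention in the
colinear case will play no role in our divergent sequences.

\begin{theorem}[{\cite[Theorem~1]{BBS21}}]\label{thm:BBS}
If $A\cap B\ne\emptyset$ and $x_0\in B$, then the CRM sequence lies in $B$ and
converges to a point of $A\cap B$.
\end{theorem}

The following description of a step is a version of \cite[Lemma~3]{BBS21} and
\cite[Lemma~2.3]{BBIS}.

\begin{lemma}\label{lem:forms}
Let $x\in\HH$ and $a=P_Ax$.
\begin{enumerate}[label=(\roman*)]
\item If $x\in A$, then $C_Tx=P_Bx$.
\item If $R_Ax\in B$, then $C_Tx=a$.
\item In the remaining case, let $\nu_A$ and $\nu_B$ be the unit vectors along
$x-a$ and $R_Ax-P_BR_Ax$, and put
\[
  H_A=a+\nu_A^\perp,\qquad H_B=\nu_B^\perp\supset B .
\]
If $P_B\nu_A\neq0$, then the step is not colinear, and $C_Tx$ is the projection
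of both $x$ and $a$ onto $H_A\cap H_B$. Moreover, a point of one of these
hyperplanes at distance $e$ from the other is within $e/\|P_B\nu_A\|$ of
$H_A\cap H_B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (i) and (ii) follow from the colinear formula. In (iii), $\nu_B\in B^\perp$,
so the sine of the angle between $\nu_A$ and $\nu_B$ is at least
$\|P_B\nu_A\|$. This gives noncolinearity and the last assertion. The
hyperplanes $H_A$ and $H_B$ are the perpendicular bisectors of two sides of the
triangle. Its plane is $x+\operatorname{span}\{\nu_A,\nu_B\}$, which contains $a$.
\end{proof}

\section{Lines and hyperplanes}\label{s:lines}

The first lemma uses the semismoothness of convex sets, an idea that goes back
to Mifflin \cite{Mifflin}.

\begin{lemma}\label{lem:local}
Assume \eqref{slater} and $0\in A$. There is $\alpha>0$ such that, for all $x$
near $0$ in case (iii) of Lemma~\ref{lem:forms},
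\[
  \|P_B\nu_A\|\geq\alpha\quad\text{and}\quad
  C_Tx=P_Lx+o(\|x\|),\quad\text{where } L=\{\nu_A,\nu_B\}^\perp .
\]
In all three cases, $\|C_Tx\|\le(1+o(1))\|x\|$ as $x\to0$.
\end{lemma}

\begin{proof}
Note that $\|a\|\le\|x\|$ and $\ip{\nu_A}{a}\ge0$. Let $A$ contain the ball of
radius $\rho>0$ about $b_0\in B$. Then
$\ip{\nu_A}{b_0}+\rho\le\ip{\nu_A}{a}\le\|x\|$. For $\|x\|\le\rho/2$, this gives
$\|P_B\nu_A\|\,\|b_0\|\ge\rho/2$, which proves the first bound.

Next, $\ip{\nu_A}{a}=o(\|x\|)$. Otherwise there is a sequence $x\to0$ along
which $a\ne0$, $\nu_A\to\nu$, and $a/\|a\|\to u$, with $\ip{\nu}{u}>0$. But
$\nu$ is normal to $A$ at $0$, so $\ip{\nu}{a}\le0$ along the sequence, a
contradiction.

By Lemma~\ref{lem:forms}, the point $y$ of $H_A\cap H_B$ nearest to $0$ has
norm at most $\ip{\nu_A}{a}/\alpha$, and $C_Tx=P_Lx+y$. In cases (i) and (ii),
$\|C_Tx\|\le\|x\|$.
\end{proof}

\begin{theorem}\label{thm:stable}
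Assume \eqref{slater}, and that $B$ has dimension or codimension at most one.
Then there is an open set containing $B$ from every point of which the CRM
sequence converges to a point of $A\cap B$.
\end{theorem}

\begin{proof}
A sequence that meets $A\cup B$ converges to a solution, by
Lemma~\ref{lem:forms}(i) and Theorem~\ref{thm:BBS}. This settles the cases
$B=\{0\}$ and $B=\HH$, and every sequence with a step of type (i) or (ii).

We first prove convergence from a neighbourhood of any solution, which we
translate to $0$. If $B$ is a hyperplane, a step of type (iii) near $0$ lands in
$H_B=B$. If $B$ is a line, consider such a step and put $e=\dist(x,L)$. Then
$\|x-a\|\le\ip{\nu_A}{x}\le e$. Hence
\[
  \dist(R_Ax,B)=\ip{\nu_B}{R_Ax}\le3e\quad\text{and}\quad\dist(x,B)\le5e .
\]
Since $B$ is a line, $\alpha\|P_Bx\|\le|\ip{\nu_A}{P_Bx}|\le6e$. Thus
$\|x\|\le(5+6/\alpha)e$. As $\|P_Lx\|^2=\|x\|^2-e^2$, Lemma~\ref{lem:local}
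shows that steps of type (iii) near $0$ reduce the norm by a fixed factor less
than one. This proves local convergence.

We next show that $C_T$ is continuous at each $x\in B$. If $x\in A$, this
follows from Lemma~\ref{lem:local}. If $x\notin A$, then $\ip{\nu_A}{x-y}>0$ for
$y\in A\cap B$, so $\|P_B\nu_A\|$ is bounded below near $x$. When
$P_Ax\notin B$, the step at $x$ is not colinear, and continuity follows. When
$P_Ax\in B$, Lemma~\ref{lem:forms} gives
$\|C_Tx'-P_Ax'\|=O(\dist(P_Ax',B))$ for $x'$ near $x$, and continuity follows
again.

Finally, let $x_0\in B$. By Theorem~\ref{thm:BBS}, some $x_n$ lies in an open
neighbourhood of convergence of a solution. Since $x_0,\dots,x_{n-1}\in B$, the
map $C_T^n$ is continuous at $x_0$. It therefore sends all points near $x_0$
into that neighbourhood.
\end{proof}

\section{A cycle in the plane}\label{s:plane}

Where the normals of $A$ are almost orthogonal to $B$, a CRM step is close to
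one in a slice parallel to $B^\perp$, in which $B$ appears as a single point.
We begin with this simpler iteration.

For nonzero $N=(\alpha_1,\alpha_2)$, put $N^\perp=(\alpha_2,-\alpha_1)$. Call
$(v,h)\in\R^2\times\R$ \emph{admissible} for $N$ if $\ip Nv>h$ and
$\sigma:=\ip{N^\perp}{v}\neq0$. The projection $a$ and reflection $p$ of $v$ for
the half-plane $\ip N\cdot\le h$ are
\[
  a=v-dN,\qquad p=v-2dN,\qquad\text{where } d=(\ip Nv-h)/\|N\|^2 .
\]
The \emph{planar step} takes $v$ to the circumcenter $v_+$ of $v,p,-p$. It is
determined by
\begin{equation}\label{planar}
  v_+=v-\mu N+\beta p,\qquad \ip p{v_+}=0,\qquad \ip N{v_+}=h .
\end{equation}
This linear system for $(\mu,\beta)$ has determinant $\pm\sigma^2$. With
$q:=2h-\ip Nv$ and $r:=q/\sigma$, its solution gives
\begin{equation}\label{explicit}
  v_+=\frac{h\,(N-rN^\perp)}{\|N\|^2},\qquad
  \mu=\frac{h(1-r^2)-2q}{\|N\|^2}.
\end{equation}
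We call $\mu$ the \emph{multiplier} of the step.

\subsection{Five half-planes}

Let $\kappa=7+5\sqrt2$, so that $\kappa^2-1=14\kappa$. Our normals and offsets are
\[
\begin{array}{c|ccccc}
j&1&2&3&4&5\\\hline
N_j&(0,1)&(-1,1)&(-1,3)&(1,\kappa)&(-2,1)\\
\bar h_j&6&16&20&1+7\kappa&160
\end{array}
\]
Formula \eqref{explicit} yields the following planar steps for $(N_j,\bar h_j)$.
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c|c}
v&j&a&\sigma&r&v_+\\\hline
(1,7)&1&(1,6)&1&5&(-30,6)\\
(-30,6)&2&(-20,-4)&-24&\frac16&(-\frac{28}3,\frac{20}3)\\
(-\frac{28}3,\frac{20}3)&3&(-\frac{42}5,\frac{58}{15})&-\frac{64}3&-\frac12&(1,7)\\\hline
(-128,-96)&2&(-120,-104)&-224&0&(-8,8)\\
(-8,8)&3&(-\frac{34}5,\frac{22}5)&-16&-\frac12&(1,7)
\end{array}
\end{equation}
The first three rows form a cycle. The last two rows and the last two
half-planes will lead into it. In every row,
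\begin{equation}\label{margins}
  \ip{N_i}{a}<\bar h_i\quad(i\le3,\ i\ne j),\qquad
  \ip{N_i}{a}<0.9\,\bar h_i\quad(i=4,5).
\end{equation}
We now let the first three offsets $h=(h_1,h_2,h_3)$ vary near
$\bar h:=(6,16,20)$. Let $F_h$ be the composition of the planar steps for
$j=1,2,3$, in that order.

\begin{lemma}[The cycle persists]\label{lem:cycle}
There are a closed ball $\mathcal N$ centered at $\bar h$ and smooth maps
$V:\mathcal N\to\R^2$ and $m:\mathcal N\to\R^3$, with $V(\bar h)=(1,7)$, such that
the following hold for $h\in\mathcal N$.
\begin{enumerate}[label=(\roman*)]
\item $F_h$ fixes $V(h)$ and is $\frac12$-Lipschitz on a ball of fixed radius
about it. The three steps of this cycle are admissible and have multipliers
$m_1(h),m_2(h),m_3(h)$.
\item Their projections $a$ satisfy \eqref{margins}, with $h_i$ in place of
$\bar h_i$ for $i\le3$.
\item $\ip{m(h)}{(6,16,20)}\le-1$ and $\ip{m(h)}{(6,96,20)}\ge1$.
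\end{enumerate}
\end{lemma}

\begin{proof}
For $h=\bar h$, the second step lands at a point $(-u,16-u)$. The third step
then has $q=2u-8$ and $\sigma=16-4u$, so $r=-\frac12$. Thus $F_{\bar h}$ is
constant near $(1,7)$, and the implicit function theorem gives (i). By
\eqref{explicit},
\[
  m(\bar h)=\left(-154,\ \tfrac{106}{9},\ -\tfrac{19}{30}\right).
\]
At $\bar h$, the inner products in (iii) are $-6734/9$ and $194$. Items (ii) and
(iii) follow by continuity.
\end{proof}

\subsection{A loop of offsets}

We need a closed curve along which the form $\sum_j m_j\,dh_j$ is everywhere
positive. This is impossible if $m$ is a gradient, so our example depends on a
lack of variational structure in the cycles. For periodic projections, a
related lack was established in \cite{BCC}. The last part of the next proof is
the classical small-loop construction for a nonintegrable plane field; see
\cite{Montgomery}.

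\begin{lemma}\label{lem:loop}
Let $\mathcal N'$ be the ball concentric with $\mathcal N$ and of half its radius.
There is a smooth periodic curve $\gamma:\R\to\mathcal N'$ with
\begin{equation}\label{positive}
  \ip{m(\gamma)}{\gamma+\gamma'}\ge1\quad\text{everywhere}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{explicit}, the cycle satisfies $q_j=r_j\sigma_j$ for $j=1,2,3$, where
\begin{align*}
q_1&=2h_1-h_3(3-r_3)/10,&\sigma_1&=-h_3(1+3r_3)/10,\\
q_2&=2h_2-h_1(1+r_1),&\sigma_2&=h_1(1-r_1),\\
q_3&=2h_3-h_2(2-r_2),&\sigma_3&=-h_2(1+2r_2).
\end{align*}
Differentiate these equations at $\bar h$ in the order $j=3,1,2$. The term
$\nabla r_2$ cancels when $j=3$, and we find
\begin{align*}
\nabla r_3&=(0,\tfrac{15}{128},-\tfrac3{32}),&
\nabla q_1&=(2,\tfrac{15}{64},-\tfrac{43}{80}),\\
\nabla r_1&=(2,\tfrac{15}4,-\tfrac{18}5),&
\nabla q_2&=(-18,-\tfrac{41}2,\tfrac{108}5),\\
\nabla r_2&=(\tfrac{23}{36},\tfrac{67}{96},-\tfrac34),&
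\nabla q_3&=(\tfrac{92}9,\tfrac{28}3,-10).
\end{align*}
By \eqref{explicit}, the Jacobian and curl of $m$ at $\bar h$ are
\[
\renewcommand{\arraystretch}{1.3}
J=\begin{pmatrix}
-148&-\frac{7215}{32}&\frac{8683}{40}\\
\frac{440}{27}&\frac{153}8&-\frac{98}5\\
-\frac{92}{45}&-\frac{1567}{960}&\frac{151}{80}
\end{pmatrix},\qquad
\omega=\left(\frac{17249}{960},\frac{78883}{360},\frac{208885}{864}\right).
\]
Consequently $-340<\ip{m(\bar h)}{\omega}<-339$. In particular, this number is
not zero.

Let $X,Y$ be a basis of $m(\bar h)^\perp$. Then
$\ip{JX}Y-\ip{JY}X=\ip\omega{X\times Y}\ne0$. Order the basis so that this number
is positive, and call it $2\eta$. For $u(\theta)=X\cos\theta+Y\sin\theta$, the
mean of $\ip{Ju}{u'}$ is $\eta$. Hence there is a periodic function $\chi$ with
$\chi'=\eta-\ip{Ju}{u'}$. Choose $Z$ with $\ip{m(\bar h)}Z=1$, and put
$\gamma_0=\bar h+\rho u+\rho^2\chi Z$. Taylor expansion gives
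\[
  \ip{m(\gamma_0)}{\gamma_0'}=\rho^2(\ip{Ju}{u'}+\chi')+O(\rho^3)
  =\eta\rho^2+O(\rho^3).
\]
Fix $\rho>0$ so small that this is positive and $\gamma_0$ lies in $\mathcal N'$.
Then $\gamma(\theta)=\gamma_0(\Omega\theta)$ satisfies \eqref{positive} for
large $\Omega$.
\end{proof}

\section{A convex set and a plane in $\R^4$}\label{s:four}

We write $x=(b,w)\in\R^2\times\R^2$, with $b=(s,t)$ and $w=(w_1,w_2)$, and take
$B=\R^2\times\{0\}$.

Along a curve in $B$ issuing from the solution $0$, the slices of $A$ will be
perturbed copies of the polygon of Section~\ref{s:plane}, with sizes increasing
from zero to infinity. The component $w$ follows the planar cycle, while $b$
moves slowly. The two signs in Lemma~\ref{lem:cycle}(iii) keep $b$ near the
curve. As the slices grow, their shape runs around the loop $\gamma$, and
\eqref{positive} pushes $b$ outward. The bending of the curve keeps $A$ convex
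in spite of this oscillation. For other uses of oscillation in convex
counterexamples, see \cite{BP,CRW}.

\subsection{The set}

Let $\delta>0$ be a sufficiently small parameter. Constants in $O(\cdot)$ depend
only on the objects fixed in Section~\ref{s:plane}, including $\gamma$, and not
on $\delta$. For $s>0$, put $\ell(s)=4+\log^2s$ and define
\[
  k''(s)=\frac{\delta}{s\,\ell(s)},\qquad
  \eps(s)=\frac{\delta^2s}{\ell(s)},\qquad
  E(s)=\eps(s)\,\gamma(\log\eps(s))\in\R^3,
\]
with $k(0)=k'(0)=0$. Extend $k,\eps,E$ by zero to $s\le0$. All three are $C^1$ on
$\R$. For $s>0$, direct computation gives
\begin{equation}\label{basic}
\begin{gathered}
0<k'\le2\delta,\qquad \frac{\eps}{2s}\le\eps'\le\frac{3\eps}{2s}\le\delta^2,
\qquad \eps k''\le\delta\eps',\\
E'=\eps'\,(\gamma+\gamma')(\log\eps),\qquad
|\eps''|+\|E''\|=O(\eps/s^2)=O(\delta k'').
\end{gathered}
\end{equation}
Since $k''$ is decreasing, we also have $k\ge s^2k''/2\ge\eps$.

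Let $\tau(b)=t-k(s)$, and define
\begin{gather*}
h_1(b)=E_1(s)+6\tau,\qquad h_2(b)=E_2(s)+\min\{16\tau,96\tau\},\\
h_3(b)=E_3(s)+20\tau,\qquad h_j(b)=\bar h_j\,(s+t)/2\quad(j=4,5),\\
\varphi(b)=\min\{\ip ub:\|u\|=1,\ u_1,u_2\ge0\}.
\end{gather*}
These functions vanish at $0$ and have Lipschitz constants $O(1)$. They are
concave, since $\|E''\|\le k''$ for small $\delta$. Our set is
\begin{equation}\label{defA}
\begin{gathered}
A=\{(b,w):w_2\le2\varphi(b)\}\cap A_1\cap\dots\cap A_5,\\
\text{where } A_j=\{(b,w):\ip{N_j}w\le\delta h_j(b)\}.
\end{gathered}
\end{equation}
It is closed and convex and contains $0$. All six inequalities are strict at
$(1,t,0,0)$ for large $t$, so \eqref{slater} holds.

\subsection{Auxiliary results}

\begin{lemma}[One step]\label{lem:step}
Let $x=(b,\delta v)$ and $S>0$. Suppose that $(v,h_j(b))/S$ lies in a fixed
compact set of pairs admissible for $N=N_j$. Then
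\[
  P_{A_j}x=(b',\delta a),\qquad b'=b+\delta^2dg,\qquad a=v-dN,
\]
where $d>0$ and $g$ is a supergradient of $h_j$ at $b'$. If $P_{A_j}x\in A$, then
the step at $x$ is not colinear, and $C_Tx=(b+\delta^2\mu g,\delta v_+)$. Here,
with $p=v-2dN$,
\begin{equation}\label{lifted}
\begin{gathered}
  v_+=v-\mu N+\beta p,\qquad\ip p{v_+}=0,\\
  \ip N{v_+}=h_j(b')+\delta^2(\mu-d)\|g\|^2 .
\end{gathered}
\end{equation}
The quantities $d,a,p$ and the solution $\mu,v_+$ of \eqref{lifted} differ by
$O(\delta^2S)$ from those of the planar step for $(v,h_j(b))$.
\end{lemma}

\begin{proof}
The normals to $A_j$ are the nonnegative multiples of the vectors
$(-\delta g,N)$. This gives the form of the projection. The boundary equation
$\ip Na=h_j(b')$ reads
\[
  (\|N\|^2+O(\delta^2))\,d=\ip Nv-h_j(b),
\]
which gives the estimates for $d,a,p$.

If $P_{A_j}x\in A$, then it equals $P_Ax$. Two sides of the triangle are then
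parallel to $(-\delta g,N)$ and $(0,p)$, which are independent because
$\ip{N^\perp}p=\sigma\ne0$. Write
$C_Tx=x-\delta\mu(-\delta g,N)+\delta\beta(0,p)$. The two bisector equations are
exactly \eqref{lifted}. After scaling to $S=1$, this system is an $O(\delta^2)$
perturbation of \eqref{planar}, whose determinant is bounded away from zero.
\end{proof}

Define a scale, a shape, and a region by
\[
  S(b)=\tau+\eps,\qquad \hat h(b)=\frac{(h_1,h_2,h_3)(b)}{S(b)},\qquad
  \mathcal R=\{b:s>0,\ -\delta\eps\le\tau\le1.1\,s\}.
\]
On $\mathcal R$ we have $0<S\le1.2\,s$ and $t=\tau+k\ge S$. Also,
$\frac12(s+t)-0.9S\ge0.5s-0.4\tau-0.9\eps>0$. Therefore
\begin{equation}\label{slack}
  \varphi(b)\ge S/2,\qquad h_j(b)\ge0.9\,\bar h_jS\quad(j=4,5).
\end{equation}
If $\tau\ge0$, then $\hat h$ is a convex combination of $\gamma(\log\eps)$ and
$\bar h$. If $|\tau|\le\delta\eps$, then $\hat h=\gamma(\log\eps)+O(\delta)$.
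Thus $\hat h\in\mathcal N$ throughout $\mathcal R$.

\begin{definition}
The point $(b,\delta v)$ is \emph{trapped} if $b\in\mathcal R$ and
$\|v/S(b)-V(\hat h(b))\|\le\delta$. A \emph{round} consists of three CRM steps
from a trapped point.
\end{definition}

We write $\Delta$ for the change over a round. Unless stated otherwise,
quantities are evaluated at its start.

\begin{lemma}[Trapping]\label{lem:trap}
A round has no colinear step and ends at a trapped point. Its iterates have
distance at least $c_0\delta S$ from both $A$ and $B$, where $c_0>0$ is a
constant. Furthermore:
\begin{enumerate}[label=(\roman*)]
\item $\Delta s=O(\delta^3S)$;
\item if $\tau\ge\delta\eps/2$, then $-\tau\le\Delta\tau\le-\delta^2S/2$;
\item the condition $|\tau|\le\delta\eps$ is preserved.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:step} successively with $j=1,2,3$. All the points $b$ and
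$b'$ that occur are within $O(\delta^2S)$ of the initial $b$. The vectors $a/S$
are within $O(\delta)$ of the projections of the planar cycle for $\hat h$. By
Lemma~\ref{lem:cycle}(ii), compactness of $\mathcal N$, and \eqref{slack}, each
$P_{A_j}x$ lies in the other sets $A_i$. It also satisfies $w_2\le2\varphi(b')$,
since $w_2=O(\delta S)$. So Lemma~\ref{lem:step} describes all three steps. Their
multipliers are
\begin{equation}\label{mult}
  \mu_j=S\,(m_j(\hat h)+O(\delta)).
\end{equation}
The distance of an iterate to $A$ is at least $\delta d$, and its distance to $B$
is $\delta\|v\|$. Both are at least $c_0\delta S$.

The round ends with $v/S$ replaced by $F_{\hat h}(v/S)+O(\delta^2)$. It changes
$\hat h$ by $O(\delta^2)$ and $S$ by a factor $1+O(\delta^2)$. By
Lemma~\ref{lem:cycle}(i), the new value of $\|v/S-V(\hat h)\|$ is at most
$\delta/2+O(\delta^2)\le\delta$.

It remains to follow $b$. The supergradient in step $j$ is
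\begin{equation}\label{grad}
  g=(E_j'(s')-\lambda_jk'(s'),\ \lambda_j),
\end{equation}
where $s'$ is the first coordinate of $b'$, $\lambda_1=6$, $\lambda_3=20$, and
$\lambda_2\in[16,96]$. We have $\lambda_2=16$ if $\tau(b')>0$, and $\lambda_2=96$
if $\tau(b')<0$. By \eqref{basic} and \eqref{mult},
\[
  \Delta s=O(\delta^3S),\qquad\Delta\eps=O(\delta^5S),\qquad
  \Delta\tau=\delta^2S\,(\ip{m(\hat h)}\lambda+O(\delta)).
\]

\textbf{Case $\tau\ge\delta\eps/2$.} Here $\tau\ge\delta S/3$, so $\tau$ is
positive at all points of the round, including the projections.
Lemma~\ref{lem:cycle}(iii) gives (ii). In particular, $\tau-1.1s$ and
$\tau-\delta\eps$ decrease.

\textbf{Case $\tau\le-\delta\eps/2$.} Here $S\le\eps$, so $\tau$ is negative at
all those points. Lemma~\ref{lem:cycle}(iii) gives $\Delta\tau\ge\delta^2S/2$, and
$\tau+\delta\eps$ increases.

\textbf{Case $|\tau|<\delta\eps/2$.} Here $\Delta\tau=O(\delta^2\eps)$, so
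$|\tau|\le\delta\eps$ holds at the end of the round.

In each case the new $b$ lies in $\mathcal R$, and (iii) holds.
\end{proof}

Motion across the curve $\tau=0$ also changes $s$, and could mask the much
slower motion along it. To separate the two, we use the coordinate
\[
  \xi(b)=s+\tau\,\psi(s),\qquad\text{where }\psi=\frac{k'}{1+k'^2}.
\]

\begin{lemma}[Outward drift]\label{lem:drift}
For a round starting with $|\tau|\le\delta\eps$, we have $\xi=s(1+O(\delta^4))$
and
\[
  \tfrac12\delta^2\eps\eps'\le\Delta\xi=O(\delta^2\eps\eps').
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{basic}. We have $S=\eps(1+O(\delta))$, so all
first coordinates occurring in the round are $s+O(\delta^3\eps)$. On that
interval, $k''=O(k''(s))$. By \eqref{basic}, the functions $k'$, $\psi$, and $E'$
vary there by $O(\delta^3\eps k'')=O(\delta^4\eps')$. By \eqref{grad}, step $j$
therefore changes $s$ and $\tau$ by
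\begin{align*}
  \Delta_js&=\delta^2\mu_j\big(E_j'-\lambda_jk'+O(\delta\eps')\big),\\
  \Delta_j\tau&=\delta^2\mu_j\big(\lambda_j(1+k'^2)-k'E_j'+O(\delta\eps')\big).
\end{align*}
The terms containing $\lambda_j$ cancel in the combination
\[
  \Delta_js+\psi\,\Delta_j\tau=\delta^2\mu_j\big(E_j'+O(\delta\eps')\big).
\]
The sum of these three expressions differs from $\Delta\xi$ by
$(\tau+\Delta\tau)\Delta\psi=O(\delta^5\eps\eps')$. By \eqref{mult},
$\mu_j=\eps\,(m_j(\gamma)+O(\delta))$, where $\gamma$ is evaluated at $\log\eps$.
Substituting the formula for $E'$ from \eqref{basic}, we obtain
\[
  \Delta\xi=\delta^2\eps\eps'\big(\ip{m(\gamma)}{\gamma+\gamma'}+O(\delta)\big).
\]
The result now follows from \eqref{positive}.
\end{proof}

\subsection{Divergence of CRM}

Let $\hat x=(-\frac35,-\frac45,0,0)\in B$. We denote by $z$ the coordinate $w_1$
of the starting point $x_0$. From here on $\delta$ is fixed. The symbol $\asymp$
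means equality up to positive bounded factors, whose bounds may depend on
$\delta$.

\begin{lemma}[Entering the trap]\label{lem:entry}
There is an open ball $U$ centered at $\hat x$ such that the following hold for
$x_0\in U$. If $z=0$, then $x_1=0$. If $z\ne0$, then $x_2$ or $x_4$ is a trapped
point with $s\asymp|z|$, and no step leading to it is colinear.
\end{lemma}

\begin{proof}
\textbf{First step.} Write $x_0=(-\rho u,\,z,\,y)$, where $u\in\R^2$ is a unit
vector with positive coordinates and $\rho$ is near $1$. The half-space
$\{w_2\le2\ip ub\}$ contains $A$. With $D=(y+2\rho)/5$, the projection of $x_0$
onto it is
\[
  (-(\rho-2D)u,\ z,\ y-D).
\]
At $\hat x$, this is $(-u/5,0,-2/5)$. Every $N_j$ has second coordinate at least
$1$, so this point is interior to each $A_j$, as $\delta$ is small. Also,
$\varphi(-\theta u)=-\theta$ for $\theta>0$. For $x_0$ near $\hat x$, the displayed
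point therefore lies in $A$ and equals $P_Ax_0$.

In Lemma~\ref{lem:forms}(iii), we have $H_A=\{w_2=2\ip ub\}$ and
$H_B=\{zw_1+(y-2D)w_2=0\}$. Their intersection is spanned by the orthogonal
vectors $(u^\perp,0,0)$ and $e=(zu,\ 4D-2y,\ 2z)$. The first is orthogonal to
$x_0$, so
\[
  x_1=\frac{\ip{x_0}e}{\|e\|^2}\,e=\frac{z\,(4D-\rho)}{\|e\|^2}\,e .
\]
Thus $x_1=0$ when $z=0$. Otherwise,
$x_1=\frac38z\,\big((0,0,1,0)+o(1)\big)$, where $o(1)$ refers to $x_0\to\hat x$.

\textbf{Second step.} Take $v=(1,0)$ and $j=4$ if $z>0$. Take $v=(-1,0)$ and
$j=5$ if $z<0$. The pair $(v,0)$ is admissible for $N_j$, and its planar step has
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c|c}
j&a&r&\mu&v^*:=\bar h_j(N_j-rN_j^\perp)/\|N_j\|^2\\\hline
4&(\kappa^2,-\kappa)/(1+\kappa^2)&-1/\kappa&2/(1+\kappa^2)&(1,7)\\
5&(-1,-2)/5&2&4/5&(-128,-96)
\end{array}
\]
In both cases, $\ip{N_i}a<0$ for all $i\neq j$. In particular, $a_2<0$. Apply
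Lemma~\ref{lem:step} at $(0,\delta v)$ with $S=1$. Since $b'=O(\delta^2)$, and
$h_i(b')$ and $\varphi(b')$ are $O(\|b'\|)$, the projection onto $A_j$ satisfies
the other five constraints strictly. These bounds are homogeneous, and $A_j$ is
a half-space with $0$ on its boundary. So $P_A=P_{A_j}$ on an open cone about
$(0,\delta v)$, on which $C_T$ is continuous and positively homogeneous. This
cone contains $x_1$ when $U$ is small.

Since $g=\frac12\bar h_j(1,1)$ and $\mu>0$, we have
$C_T(0,\delta v)=(\theta,\theta,\delta v_+)$ for some $\theta>0$. As $h_j$ is
linear, \eqref{lifted} says that $\ip{N_j}{v_+}=\bar h_j\theta$ and
$\ip p{v_+}=0$. The vector $p$ is within $O(\delta^2)$ of its planar value, so
$v_+/\theta=v^*+O(\delta^2)$.

Recall that $k(s)$ and $\eps(s)$ are $o(s)$ as $s\downarrow0$. For a small enough
ball $U$, it follows that $x_2=(b,\delta v)$ satisfies $s\asymp|z|$ and
\begin{equation}\label{landing}
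\begin{gathered}
  t,\ \tau,\ S=s\,(1+O(\delta^2)),\qquad v/S=v^*+O(\delta^2),\\
  h_i(b)/S=\bar h_i+O(\delta^2)\quad(1\le i\le5).
\end{gathered}
\end{equation}
If $z>0$, then $v^*=V(\bar h)$, and $x_2$ is trapped.

\textbf{Two more steps when $z<0$.} Apply Lemma~\ref{lem:step} to the last two
rows of \eqref{table}. The projections lie in $A$ by \eqref{margins} and
\eqref{landing}, since they have $w_2=O(\delta S)$ and $\varphi(b')\ge S/2$. These
steps change $b$ by $O(\delta^2S)$. Thus $x_4$ satisfies \eqref{landing} with
$v^*=(1,7)$, and is trapped.
\end{proof}

\begin{theorem}\label{thm:main}
Let $B=\R^2\times\{0\}\subset\R^4$, and let $A$ be the closed convex set
\eqref{defA} with $\delta>0$ sufficiently small. Then $B\cap\inte A\ne\emptyset$,
and there are an open ball $U$ centered at $\hat x\in B$ and constants $c,C>0$
with the following properties. Let $x_0\in U$ have third coordinate $z$.
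\begin{enumerate}[label=(\Roman*)]
\item If $z=0$, and in particular if $x_0\in B$, then $x_1=0\in A\cap B$.
\item If $z\ne0$, then no step of the CRM sequence is colinear, and
\[
  \min\{\dist(x_n,A),\dist(x_n,B)\}\ge\exp(c\,n^{1/5})
  \quad\text{for all } n\ge C\log^5(1/|z|).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $U$ from Lemma~\ref{lem:entry}, with radius at most $\frac12$. Only (II)
remains. Within four steps, the sequence reaches a trapped point with first
coordinate $s_0\asymp|z|$. By Lemma~\ref{lem:trap}, it consists of rounds from
then on, so no step is colinear.

Consider the initial rounds that start with $\tau>\delta\eps$. By
Lemma~\ref{lem:trap}(ii), the sum of $\delta^2S$ over them is at most $2.2\,s_0$.
By Lemma~\ref{lem:trap}(i), the total change in $s$ is $O(\delta s_0)$, so $s$
stays in $[s_0/2,2s_0]$. Each of these rounds has $S\ge\eps(s_0/2)$. Their number
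is therefore at most a constant times $\ell(s_0)\asymp\log^2(1/|z|)$.

All later rounds start with $|\tau|\le\delta\eps$, by Lemma~\ref{lem:trap}(iii).
The first of them has $\xi\asymp|z|$. Since $\eps\eps'\asymp s/\ell(s)^2$,
Lemma~\ref{lem:drift} gives $\Delta\log\xi\asymp\ell(\xi)^{-2}$. Hence
\[
  \Lambda:=\int_0^{\log\xi}(4+u^2)^2\,du
\]
increases by at least a fixed positive amount in each round. Its initial value
is at least $-C_1\log^5(1/|z|)$ for a constant $C_1$.

Choose $C$ large and let $n\ge C\log^5(1/|z|)$. At the start of the round
containing $x_n$, we then have $\Lambda\ge c_1n$, and so
$\log s\ge c_2n^{1/5}$, for constants $c_1,c_2>0$. By Lemma~\ref{lem:trap}, both
distances are at least $c_0\delta S\asymp s/\ell(s)$. The claim follows with
$c=c_2/2$, after enlarging $C$.
\end{proof}

\begin{remark}[Hypersurfaces]
Each constraint in \eqref{defA} bounds $w_2$ from above. The boundary of $A$ is
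therefore the graph of a concave Lipschitz function on $\R^3$. Outside $A$, the
projections onto $A$ and onto its boundary agree. So (I) and (II) also hold for
$B$ and this graph, which is a nonconvex hypersurface as in \cite{DHL}.
\end{remark}

\begin{remark}[Scope of the example]
The theorem concerns one error followed by exact arithmetic. It makes no claim
about a particular floating point implementation. It also concerns the iterates
themselves. The shadows $P_Bx_n$ of a trapped sequence are unbounded but
feasible, so a stopping test applied to the shadows would succeed in this
example.
\end{remark}

\section{Higher dimensions and product spaces}\label{s:higher}

\begin{theorem}\label{thm:dichotomy}
For a subspace $B$ of a finite dimensional Hilbert space $\HH$, the following
are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every closed convex set $A$ with $B\cap\inte A\ne\emptyset$, there is
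an open set containing $B$ from which all CRM sequences converge to points of
$A\cap B$.
\item $\dim B\le1$ or $\operatorname{codim}B\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:stable} shows that (ii) implies (i). If (ii) fails, there is an
orthogonal decomposition $\HH=\R^4\times Y\times Z$ with
$B=(\R^2\times\{0\})\times Y\times\{0\}$. Use the set $A\times Y\times Z$, with $A$
as in \eqref{defA}. Its interior meets $B$. On $\R^4\times\{0\}\times\{0\}$, both
reflections agree with those of Theorem~\ref{thm:main}. Every neighbourhood of
$(\hat x,0,0)\in B$ therefore contains the start of an unbounded sequence.
\end{proof}

For sets $K_1,K_2\subset\R^4$, the product space formulation applies CRM to
$K=K_1\times K_2$ and the diagonal $\mathcal D=\{(x,x):x\in\R^4\}$. It converges
from every point of $\mathcal D$ when the sets are closed, convex, and
intersecting \cite[Theorem~3]{BBS21}.

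\begin{corollary}\label{cor:product}
There are closed convex sets $K_1,K_2\subset\R^4$ with intersecting interiors,
and a point of $\mathcal D$, such that product space CRM finds a solution in one
step from that point, but diverges to infinity from some points arbitrarily
close to it.
\end{corollary}

\begin{proof}
With $A$ and $B$ as in Theorem~\ref{thm:main}, take $K_1=A$ and $K_2=R_B(A)$. Both
interiors contain $B\cap\inte A$. The map $\iota(x)=(x,R_Bx)$ is a multiple of a
linear isometry, and $\iota(B)\subset\mathcal D$. Since $R_{K_2}=R_BR_AR_B$ and
$R_{\mathcal D}$ exchanges the two factors,
\[
  R_K\circ\iota=\iota\circ R_A,\qquad R_{\mathcal D}\circ\iota=\iota\circ R_B .
\]
Thus $\iota$ carries CRM sequences for $(A,B)$ to CRM sequences for
$(K,\mathcal D)$. Apply Theorem~\ref{thm:main} to $\hat x$ and to
$\hat x+(0,0,z,0)$ for small $z\ne0$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

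Once $B$ has dimension and codimension at least two, the hypothesis $x_0\in B$
cannot in general be relaxed to closeness to $B$, even for convex problems
satisfying Slater's condition. The extra projection recommended in \cite{DHL}
therefore protects convergence as well as its rate: by Theorem~\ref{thm:BBS},
the iteration of $C_T\circ P_B$ solves every consistent convex problem of this
form from every starting point.

We do not know the smallest possible delay before divergence. By
Lemma~\ref{lem:local}, under Slater's condition a sequence starting at distance
$\zeta$ from a solution cannot leave a fixed ball about it in $O(\log(1/\zeta))$
steps as $\zeta\to0$. Our example leaves in $O(\log^5(1/\zeta))$ steps. We also do
not know whether a product space formulation can diverge for almost every small
error, since the errors in Corollary~\ref{cor:product} lie in a proper subspace.

\end{document}
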